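# Sufficient sets of lower semicontinuity for quasimonotone equilibrium problems and applications to bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how small the set can be on which an equilibrium bifunction is assumed to be lower semicontinuous in its second variable. We consider coercive quasimonotone bifunctions on a closed convex subset $C$ of a Banach space which are upper hemicontinuous in the first variable and explicitly quasiconvex in the second. We prove that lower semicontinuity on an $F_\sigma$ or $G_\delta$ set $A$ with respect to $C$ guarantees a solution for all such bifunctions if and only if $A$ meets every infinite-dimensional compact convex subset of $C$. In particular, lower semicontinuity can be deleted from the theorem of Bianchi and Schaible exactly when $C$ is finite-dimensional. Applications to bilevel equilibrium problems are given.

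**Keywords** Equilibrium problem · Semicontinuity on a subset · Hemicontinuity · Quasimonotonicity · Minty lemma · Bilevel equilibrium problem

**Mathematics Subject Classification** 26A15 · 46A55 · 49J40 · 90C33

## 1 Introduction

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and all bifunctions $\theta:C\times C\to\mathbb R$ vanish on the diagonal. We write $S(C,\theta)$ for the solution set of the equilibrium problem

$$\text{find } x^*\in C \text{ such that } \theta(x^*,y)\ge 0\quad\forall y\in C. \qquad \mathrm{EP}(C,\theta)$$

Two bifunctions $\phi$ and $\psi$ determine the bilevel problem

$$\text{find } x^*\in S(C,\psi) \text{ such that } \phi(x^*,y)\ge 0\quad\forall y\in S(C,\psi). \qquad \mathrm{BEP}$$

By the theorem of Bianchi and Schaible [4], $\mathrm{EP}(C,\theta)$ is solvable when $\theta$ is coercive and pseudomonotone, upper hemicontinuous in its first variable, and explicitly quasiconvex and lower semicontinuous in its second variable. Alleche [1] introduced semicontinuity on a subset with respect to the whole space. He showed, in $\mathbb R^n$, that lower semicontinuity is needed only at the points of the compact set appearing in the coercivity condition. This suggests the following question.

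*For which subsets $A$ of $C$ is lower semicontinuity on $A$ with respect to $C$ enough?*

We answer it for all $F_\sigma$ and $G_\delta$ sets: it is necessary and sufficient that $A$ meet every infinite-dimensional compact convex subset of $C$. An arbitrary set is enough if it meets every infinite-dimensional convex subset. The existence result holds for quasimonotone bifunctions, and $A$ may depend on the first variable. Thus in $\mathbb R^n$ one may take $A=\emptyset$. In a separable space one may take $A$ inside a countable union of closed affine subspaces of any prescribed finite codimension.

To our knowledge, the question has not been considered before. The extensions of [4] to quasimonotone bifunctions in [3,5] weaken hemicontinuity to a sign condition, but require closed lower level sets. Example 2 shows that they cannot do without this requirement. Cotrina and García [7] allow bifunctions which are not lower semicontinuous by placing the hypotheses on a regularization. Other results assume transfer semicontinuity [9,13], or impose hypotheses on a dense set while retaining upper semicontinuity in the first variable [12]. For $\theta(x,y)=f(y)-f(x)$, our finite-dimensional statement follows from the classical fact that a quasiconvex function on $\mathbb R^n$ is lower semicontinuous if it is so along lines (see [8]). General bifunctions have no such automatic semicontinuity, as Example 1 shows.

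In the last section we apply these results to (BEP). For compact $C\subset\mathbb R^n$ we obtain a convergent penalty method in which the only continuity required of $\psi$ is upper hemicontinuity. We also show that the usual penalized problems can be unsolvable in this situation.

## 2 On sets of lower semicontinuity of equilibrium bifunctions

Topological terms refer to the norm unless the weak topology is mentioned. The dimension of a convex set is that of its affine hull. Let $A\subset C$. A function $f:C\to\mathbb R$ is

1. *lower semicontinuous on $A$ with respect to $C$* if $f(x)\le\liminf_n f(x_n)$ whenever $x_n\in C$ and $x_n\to x\in A$;
2. *upper hemicontinuous on $A$ with respect to $C$* if $\limsup_{t\downarrow0}f(x+t(z-x))\le f(x)$ for all $x\in A$ and $z\in C$;
3. *explicitly quasiconvex* if it is quasiconvex and $f(x)<f(y)$ implies $f(z)<f(y)$ for every $z$ strictly between $x$ and $y$.

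For $A=C$, the second notion is the one used in [4]. The variant in [1] tests only one sequence on each segment, and we do not treat it.

A bifunction $\theta$ is *quasimonotone* if $\theta(x,y)>0$ implies $\theta(y,x)\le0$. It is *pseudomonotone* if $\theta(x,y)\ge0$ implies $\theta(y,x)\le0$, and *strictly pseudomonotone* if the last inequality is strict for $x\ne y$. It is *monotone* if $\theta(x,y)+\theta(y,x)\le0$ for all $x,y$. We put

$$\theta^-(y)=\{x\in C\mid\theta(y,x)\le0\},\qquad \theta^<(y)=\{x\in C\mid\theta(y,x)<0\}.$$

If $\theta$ is explicitly quasiconvex in its second variable, these sets are convex and

$$(1-t)\,\theta^-(y)+t\,\theta^<(y)\subset\theta^<(y)\qquad(0<t\le1).\tag{1}$$

We will repeatedly combine (1) with the fact that $y\notin\theta^<(y)$.

Let $\mathcal D$ be the family of infinite-dimensional compact convex sets $D\subset E$ with $D=-D$. We call $p$ a *deep point* of a convex set $Z$ if $Z\cap(2p-Z)$ is infinite-dimensional.

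**Lemma 1** *Let $Z\subset E$ be closed and convex.*

1. *If $p$ is a deep point of $Z$, then so is $(1-t)x+tp$ for all $x\in Z$ and $0<t\le1$.*
2. *If $Z$ is infinite-dimensional, then it has a deep point.*
3. *If $p$ is a deep point of $Z$, then $p+D\subset Z$ for some $D\in\mathcal D$.*
4. *If $Z$ is compact and infinite-dimensional, then every nonempty relatively open subset of $Z$ contains an infinite-dimensional compact convex set. Moreover, $Z$ is not covered by countably many finite-dimensional subspaces.*

*Proof* For the first statement, take the image of $Z\cap(2p-Z)$ under $z\mapsto(1-t)x+tz$.

For the second, choose affinely independent $z_1,z_2,\ldots\in Z$ and $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\|z_i\|<\infty$. The point $p=\sum\lambda_iz_i$ satisfies $p\pm\min(\lambda_1,\lambda_i)(z_i-z_1)\in Z$ for all $i$, so it is deep.

For the third, choose linearly independent $e_i\to0$ with $p\pm e_i\in Z$, and let $D$ be the closed convex hull of the vectors $\pm e_i$.

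Finally, a neighborhood of $q$ in the compact set $Z$ contains $(1-t)q+tZ$ for small $t>0$. Hence finite-dimensional subspaces meet $Z$ in closed nowhere dense subsets of $Z$, and Baire's theorem applies. ∎

We say that $A\subset C$ is *thick* in $C$ if

$$p\in\operatorname{conv}\big(A\cap(p+D)\big)\quad\text{whenever } D\in\mathcal D \text{ and } p+D\subset C.$$

If $C$ is finite-dimensional, every subset is thick, including the empty set. If $A$ is thick in $C$ and $X\subset C$ is closed and convex, then $A\cap X$ is thick in $X$.

**Proposition 1** *A subset $A$ of $C$ is thick in each of the following cases:*

1. *$A$ meets every infinite-dimensional convex subset of $C$;*
2. *$A$ is an $F_\sigma$ or a $G_\delta$ set and meets every infinite-dimensional compact convex subset of $C$.*

*Proof* Let $D\in\mathcal D$ and $p+D\subset C$. By translation, assume $p=0$.

In the first case, put $L=\operatorname{conv}(A\cap D)$ and suppose $0\notin L$. The convex set $-L\subset D$ misses $L$, hence it misses $A$. Therefore $L$ spans a finite-dimensional space. Choose a linear functional $g$ which vanishes on $L$ and is positive at some $q\in D$. The convex set $\{x\in D\mid g(x)>0\}$ misses $A$. It is infinite-dimensional, since it contains an initial part of every segment in $D$ starting at $q$. This is a contradiction.

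Consider the second case. If $A$ is a $G_\delta$ set, then $A\cap D$ is a dense $G_\delta$ subset of $D$ by Lemma 1. So is $-(A\cap D)$. By Baire's theorem these two sets meet, which gives $0\in\operatorname{conv}(A\cap D)$.

Now let $A=\bigcup_{k\ge1}F_k$ with each $F_k$ closed. We show that the first case applies. Suppose that an infinite-dimensional convex set $N\subset C$ misses $A$. After a new translation, $N$ contains $0$ and linearly independent vectors $a_1,a_2,\ldots$. We choose $0<\delta_i\le2^{-i}$ inductively so that

$$\delta_i\|a_i\|\le2^{-i}\min\{1,d_1,\ldots,d_{i-1}\},$$

where $d_k$ is the distance between $F_k$ and $B_k=\sum_{i\le k}[0,\delta_i]a_i$. This is possible because $B_k$ is a compact subset of $N$, so that $d_k>0$. The set $B=\sum_{i\ge1}[0,\delta_i]a_i$ is an infinite-dimensional compact convex subset of $C$. For every $k$, each of its points lies within $d_k/2$ of $B_k$. Thus $B$ misses $A$, a contradiction. ∎

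*Remark 1* Thick sets can be very small. Let $E$ be separable and infinite-dimensional, let $(\ell_j)_j$ be linearly independent continuous functionals separating its points, and fix $m\ge 1$. Let $A$ consist of those $x\in C$ for which at least $m$ of the numbers $\ell_j(x)$ are rational. Any infinite-dimensional convex set is mapped by some $m$ of these functionals onto a subset of $\mathbb R^m$ with nonempty interior. Hence $A$ is thick, although it lies in a countable union of closed affine subspaces of codimension $m$.

**Lemma 2** *Let $f:C\to\mathbb R$ be quasiconvex and lower semicontinuous on a thick set $A$ with respect to $C$. Then $R=\{x\in C\mid f(x)\le0\}$ contains every deep point of $\overline R$.*

*Proof* If $p$ is such a point, then $p+D\subset\overline R$ for some $D\in\mathcal D$. As in [1, Lemma 1], lower semicontinuity on $A$ gives $A\cap\overline R\subset R$. Since $R$ is convex, $p\in\operatorname{conv}(A\cap(p+D))\subset R$. ∎

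The classical Minty lemma shows that a point belonging to all the sets $\theta^-(y)$ is a solution. Our main step is to obtain the same conclusion for a point which belongs only to their closures.

**Lemma 3** *Let $\theta$ be quasimonotone and explicitly quasiconvex in its second variable. Let $U$ be an open subset of $C$ and $\overline x\in U$. Suppose that*

1. *$\theta$ is upper hemicontinuous in its first variable on $U$ with respect to $C$;*
2. *for every $y\in U$, the function $\theta(y,\cdot)$ is lower semicontinuous on some thick set with respect to $C$;*
3. *$\overline x\in\overline{\theta^-(y)}$ for every $y\in U$.*

*Then $\overline x\in S(C,\theta)$.*

*Proof* We may assume $\overline x=0$. Suppose, to the contrary, that $\theta^<(0)\ne\emptyset$. Write $Z(y)=\overline{\theta^-(y)}$. Call a tuple $(y;z_1,\ldots,z_k)$ *admissible* if

$$y\in U,\qquad z_1,\ldots,z_k\in\theta^<(y),\qquad y=\sum_{i=1}^kt_iz_i\ \text{ for some } t_i>0 \text{ with }\sum_{i=1}^kt_i<1.$$

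We allow $k=0$, in which case $y=0$. For every admissible tuple, $\theta^<(y)$ is nonempty. Upper hemicontinuity at $y$, applied to $k+1$ functions, gives the following extension property.

(E) *If $(y;z_1,\ldots,z_k)$ is admissible and $z\in\theta^<(y)$, then $(y+t(z-y);z_1,\ldots,z_k,z)$ is admissible for all small $t>0$.*

*Step 1. If the tuple is admissible and $k\ge1$, then $y\in\theta^-(0)$ and no $z_i$ is a deep point of $Z(y)$.*

Put $\tau=\sum t_i\in\,]0,1[$. By convexity, $y/\tau\in\theta^<(y)$. For $0\le s<1$, the point $y$ is a convex combination of $sy$ and $y/\tau$ with positive coefficients. Hence (1) yields

$$sy\notin\theta^-(y)\qquad(0\le s<1).\tag{2}$$

For $s=0$ this says $\theta(y,0)>0$, so $y\in\theta^-(0)$ by quasimonotonicity.

Next, $y/2$ is a convex combination with positive coefficients of the points $0,z_1,\ldots,z_k$, which all lie in $Z(y)$. If some $z_i$ were deep in $Z(y)$, then $y/2$ would be deep by Lemma 1. Lemma 2 would give $y/2\in\theta^-(y)$, contrary to (2).

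*Step 2. For every admissible tuple, including the one with $k=0$, the set $\theta^-(y)$ is finite-dimensional.*

Otherwise, Lemma 1 provides $p$ and $D_0\in\mathcal D$ with $p+D_0\subset Z(y)$. All points of $p+\frac12D_0$ are deep in $Z(y)$, so they belong to $\theta^-(y)$ by Lemma 2. Choose $w\in\theta^<(y)$ and put $z=\frac12(p+w)$ and $D=\frac14D_0$. By (1), $z+D\subset\theta^<(y)$. Let $y_t=y+t(z-y)$ and, for $m\ge1$,

$$D_m=\{d\in D\mid z+d,\ z-d\in\theta^<(y_t)\text{ for all }0<t\le1/m\}.$$

Upper hemicontinuity at $y$ gives $D=\bigcup_{m\ge 1}D_m$. By Lemma 1, some $D_m$ spans an infinite-dimensional space. Thus $z$ is a deep point of $Z(y_t)$ for all $0<t\le1/m$. But $(y_t;z_1,\ldots,z_k,z)$ is admissible for small $t$ by (E). This contradicts Step 1.

*Step 3. Conclusion.*

By Step 2, the linear span $W$ of $\theta^-(0)$ is finite-dimensional. By Step 1, the first entry of every admissible tuple lies in $W$. It follows from (E) that $\theta^<(y)\subset W$ for every such entry $y$. We can therefore choose an admissible tuple with $k\ge1$ for which $V=\operatorname{span}\{z_1,\ldots,z_k\}$ has the largest possible dimension.

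By (E) and maximality, $\theta^<(y)\subset V$. If $r\in\theta^-(y)$, then $\frac12(r+z_1)\in\theta^<(y)$ by (1). Hence $\theta^-(y)\subset V$ as well.

Since $0\in Z(y)$, there are points $r=\sum\rho_iz_i\in\theta^-(y)$ with all $|\rho_i|$ arbitrarily small. Put $\lambda=(1-\sum t_i)/(1-\sum\rho_i)$. Then

$$y=\lambda r+\sum_{i=1}^k(t_i-\lambda\rho_i)z_i.$$

The coefficients add up to $1$ and are positive when the $\rho_i$ are small. By (1), $y\in\theta^<(y)$, which is impossible. ∎

A point satisfying the third assumption of Lemma 3 can be found without any continuity. The distinction of two cases in the next proof goes back to Aussel and Hadjisavvas [2]; see also [3]. We use Ky Fan's lemma [10] in the following form. Suppose that the sets $G(y)$, $y\in C$, are weakly closed, that one of them is weakly compact, and that $\operatorname{conv}F\subset\bigcup_{y\in F}G(y)$ for every finite $F\subset C$. Then they have a common point.

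**Lemma 4** *Let $\theta$ be quasimonotone and explicitly quasiconvex in its second variable. Let $K\subset C$ be weakly compact, let $y_0\in K$, and suppose $\theta(x,y_0)<0$ for all $x\in C\setminus K$. Then there are $\overline x\in K$ and an open neighborhood $V$ of $\overline x$ in $C$ such that $\overline x\in\overline{\theta^-(y)}$ for all $y\in V$.*

*Proof* Suppose first that some convex combination $\overline x$ of points $y_1,\ldots,y_m\in C$ belongs to

$$V=C\setminus\bigcup_{i=1}^m\overline{\theta^-(y_i)}.$$

For $y\in V$, quasimonotonicity gives $y_i\in\theta^-(y)$ for all $i$, and hence $\overline x\in\theta^-(y)$. If $\overline x\notin K$, choose $y\in V\setminus K$ strictly between $\overline x$ and $y_0$. Then $y_0\in\theta^<(y)$, and (1) gives the contradiction $y\in\theta^<(y)$. So $\overline x\in K$, as required.

Suppose now that no such combination exists. Put

$$G(y_0)=K\cap\overline{\theta^-(y_0)},\qquad G(y)=\overline{\theta^-(y)}\quad(y\ne y_0).$$

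These sets are weakly closed, and $G(y_0)$ is weakly compact. Let $x$ be a convex combination, with positive coefficients, of the points of a finite set $F\subset C$. Assume $x\notin\bigcup_{y\in F}G(y)$. Since $x\in\overline{\theta^-(y)}$ for some $y\in F$, we must have $y_0\in F$ and $x\notin K$. Thus $y_0\in\theta^<(x)$, while the other points of $F$ lie in $\theta^-(x)$ by quasimonotonicity. Again (1) gives a contradiction. Ky Fan's lemma now provides $\overline x$, with $V=C$. ∎

We can now state the existence theorem.

**Theorem 1** *Let $\theta:C\times C\to\mathbb R$ be a bifunction such that:*

1. *$\theta$ is quasimonotone;*
2. *$\theta$ is explicitly quasiconvex in its second variable;*
3. *there are a weakly compact set $K\subset C$ and $y_0\in K$ with $\theta(x,y_0)<0$ for all $x\in C\setminus K$;*
4. *$\theta$ is upper hemicontinuous in its first variable, with respect to $C$, on an open subset $U$ of $C$ containing $K$;*
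5. *for every $x\in U$, the function $\theta(x,\cdot)$ is lower semicontinuous on a thick set $A_x$ with respect to $C$.*

*Then $\mathrm{EP}(C,\theta)$ has a solution.*

*Proof* Take $\overline x$ and $V$ from Lemma 4, and apply Lemma 3 on $U\cap V$. ∎

**Corollary 1** *Let $C\subset\mathbb R^n$, and let $\theta$ satisfy assumptions 1–3 of Theorem 1. Then $\mathrm{EP}(C,\theta)$ has a solution under either of the following conditions, all notions being taken with respect to $C$:*

1. *$\theta$ is upper hemicontinuous in its first variable on a neighborhood of $K$;*
2. *$\theta$ is upper hemicontinuous in its first variable on $K$, and lower semicontinuous in its second variable on the boundary of $K$.*

*Proof* In the first case, apply Theorem 1 with $A_x=\emptyset$.

In the second, take $\overline x$ and $V$ from Lemma 4. If $\overline x$ is interior to $K$, Lemma 3 applies. Otherwise, lower semicontinuity at $\overline x$ gives $\overline x\in\theta^-(y)$ for all $y\in V$. If $\theta(\overline x,w)<0$ for some $w$, then $y=\overline x+t(w-\overline x)$ satisfies $y\in V$ and $w\in\theta^<(y)$ for small $t>0$. This contradicts (1). ∎

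The next construction shows that infinite-dimensional compact convex sets are real obstructions, even for minimization problems.

**Proposition 2** *Let $Z\subset C$ be compact and convex, and let $g:E\to\mathbb R$ be an affine function such that $L=\{z\in Z\mid g(z)\le0\}$ is not closed. Then there is a bounded function $f:C\to\mathbb R$, lower semicontinuous on $L\cup(C\setminus Z)$ with respect to $C$, for which $\theta(x,y)=f(y)-f(x)$ satisfies assumptions 1–4 of Theorem 1 with $K=Z$ and $U=C$, and $S(C,\theta)=\emptyset$.*

*Proof* Choose $\overline x\in\overline L\setminus L$ and define

$$f(x)=\begin{cases}\arctan\big(\max\{g(x),0\}+\|x-\overline x\|\big)&\text{if }x\in Z,\\[2pt] 2+\arctan\operatorname{dist}(x,Z)&\text{if }x\in C\setminus Z.\end{cases}$$

The bifunction $\theta$ is monotone. Since $f<2$ on $Z$ and $f>2$ elsewhere, assumption 3 holds for any $y_0\in Z$.

On $Z$, the function $f$ is a strictly increasing transform of a convex function. If $y\notin Z$ and $f(x)\le f(y)$, then $\operatorname{dist}(x,Z)\le\operatorname{dist}(y,Z)$, with strict inequality when $f(x)<f(y)$. Convexity of the distance therefore shows that $f$ is explicitly quasiconvex on $C$.

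A segment meets $Z$ in a closed set. The restrictions of $f$ to this set and to its complement in the segment are continuous, and the values on the complement are larger. Hence $f$ is lower semicontinuous on segments, which gives assumption 4.

The function $f$ is continuous at the points of $C\setminus Z$. Also, $f(x)\ge\arctan\|x-\overline x\|$ on $C$, with equality on $L$, so $f$ is lower semicontinuous on $L$ with respect to $C$. Finally, $f>0$ everywhere and $\inf_Lf=0$. Thus $f$ has no minimizer. ∎

We arrive at the answer to the question of the introduction.

**Theorem 2** *For an $F_\sigma$ or $G_\delta$ subset $A$ of $C$, the following statements are equivalent:*

(a) *$\mathrm{EP}(C,\theta)$ has a solution whenever $\theta$ satisfies assumptions 1–4 of Theorem 1 and is lower semicontinuous in its second variable on $A$ with respect to $C$;*

(b) *statement (a) holds for bounded monotone bifunctions with $K$ compact and $U=C$;*

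(c) *$A$ meets every infinite-dimensional compact convex subset of $C$.*

*In particular, they hold for $A=\emptyset$ if and only if $C$ is finite-dimensional.*

*Proof* Proposition 1 and Theorem 1 show that (c) implies (a), and (a) clearly implies (b).

Suppose that an infinite-dimensional compact convex set $Z\subset C$ misses $A$. Choose $\overline x\in Z$ and $x_i\in Z$ such that $x_i\to\overline x$ and the vectors $x_i-\overline x$ are linearly independent. There is an affine function $g$ with $g(\overline x)=1$ and $g(x_i)=0$ for all $i$. Proposition 2 applies, and (b) fails. ∎

*Remark 2* Some restriction on $A$ is needed in Theorem 2. Let $C$ be separable and infinite-dimensional. It has continuum many infinite-dimensional compact convex subsets $Z$. Each of them contains continuum many linearly independent points, because $Z-Z$ is the unit ball of an infinite-dimensional Banach space. By transfinite induction, choose two points in each $Z$ so that all the chosen points are linearly independent. Let $g$ be a linear functional taking the values $1$ and $-1$ on each pair. Then $A=\{x\in C\mid g(x)\le0\}$ satisfies (c). By Lemma 1, $A\cap Z$ is a proper dense subset of each $Z$, so (b) fails by Proposition 2.

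We give two examples in the plane. They concern, respectively, the scope and the sharpness of Corollary 1. Put $b(s)=\max\{0,1-|s-1|\}$ and define a positive function on $\mathbb R^2$ by

$$\mu(0)=1,\qquad \mu(x)=1+\frac2{\|x\|}\,b\!\left(\frac{2x_2}{\|x\|^2}\right)\quad(x\ne0).\tag{3}$$

This is a variant of the classical discontinuous functions which are continuous on every line. Indeed, $\mu$ is continuous away from $0$ and equals $1$ near $0$ on each line through $0$. However, $\mu(x)=1+2/\|x\|$ at the nonzero points of the circle $\|x\|^2=2x_2$.

*Example 1* Let $C=\{x\mid\|x\|^2\le2x_2\}$, let $\chi$ be the characteristic function of its boundary, and put

$$\theta(x,y)=\mu(x)\Big(\langle x,y-x\rangle+\tfrac12\|y-x\|^2\chi(y)\Big).$$

The expression in parentheses is monotone. It is convex in $y$, because its second term is nonnegative and supported on the extreme points of $C$. So $\theta$ is pseudomonotone, convex in $y$ and continuous along lines in $x$, and Corollary 1 applies with $K=C$.

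At the solution $0$, which belongs to every coercivity set, $\theta$ is neither upper semicontinuous in its first variable nor lower semicontinuous in its second. Thus neither existence theorem of [1] applies. Moreover, $\theta^-(0)=\{0\}\cup\operatorname{int}C$ is not closed.

*Example 2* Let $C=[0,1]^2$ and $I=[0,1]\times\{0\}$. The function $h(x)=x_2+x_1^4/x_2$ is smooth and convex for $x_2>0$. Define

$$\theta(x,y)=\begin{cases}\arctan\big(\langle\nabla h(x),y-x\rangle/x_2\big)&\text{if }x\notin I,\\ (x_1-y_1)/2&\text{if }x,y\in I,\\ -1&\text{if }x\in I\setminus\{0\},\ y\notin I,\\ 2+y_2&\text{if }x=0,\ y\notin I.\end{cases}$$

For $x\notin I$ and $y\in I$, we have

$$\frac{\langle\nabla h(x),y-x\rangle}{x_2}=-1+\frac{4x_1^3y_1-3x_1^4}{x_2^2}.\tag{4}$$

In particular, $\theta(x,0)<0$ for $x\notin I$. No point of $I$ is a solution either, so $S(C,\theta)=\emptyset$.

Since $I$ is a face of $C$, each $\theta(x,\cdot)$ is explicitly quasiconvex. Pseudomonotonicity is clear for two points of $I$, and follows from the convexity of $h$ for two points outside $I$. For a mixed pair, one of $\theta(x,y)$ and $\theta(y,x)$ is negative, which suffices.

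The coercivity condition holds with $K=\{x\in C\mid x_2\ge x_1^2\}$ and $y_0=(0,1)$. Indeed, $\theta(x,y_0)=-1$ on $I\setminus\{0\}$, and for $0<x_2<x_1^2$,

$$\langle\nabla h(x),y_0-x\rangle=-4x_1^4/x_2+(1-x_1^4/x_2^2)(1-x_2)<0.$$

Each $\theta(\cdot,y)$ is continuous at the points outside $I$, and hence at those of $K\setminus\{0\}$. It is also upper hemicontinuous at $0$. For $y\notin I$, this holds because $\theta(x,y)<2<\theta(0,y)$ for $x\ne0$. For $y\in I$, the function is continuous along $I$, and by (4) it tends to $-\pi/4<\theta(0,y)$ along every other ray.

Finally, $\theta$ is lower semicontinuous in its second variable on $C\setminus I\supset K\setminus\{0\}$. Thus the second condition of Corollary 1 cannot be relaxed at even one boundary point of $K$. In particular, the neighborhood in the first condition cannot be replaced by $K$.

This bifunction also has the following property on all of $C$: if $\theta(x,y)<0$ and $x_t=x+t(y-x)$, then $\theta(x_t,y)<0$ for all small $t>0$, and hence $\theta(x_t,x)>0$ by (1). The only case not yet covered is $x\in I\setminus\{0\}$. It is immediate for $y\in I$. For $y\notin I$, the convex function $t\mapsto h(x_t)$ tends to $+\infty$ as $t\downarrow0$, so its derivative is negative for small $t$. Therefore the sign conditions of [3,5] cannot replace upper hemicontinuity in Theorem 1.

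We close this section with the solution set and with transfer semicontinuity. A bifunction $\theta$ on $X\times X$ is *transfer upper semicontinuous* in its first variable [13] if, whenever $\theta(x,y)<0$, there is $y'\in X$ such that $\theta(\cdot,y')<0$ on a neighborhood of $x$ in $X$. It is pointed out in [1] that this property need not pass to restrictions. In our setting it holds automatically on every closed convex subset.

**Proposition 3** *Let $\theta$ be pseudomonotone and satisfy assumptions 2, 4 and 5 of Theorem 1 with $U=C$. Then, for every nonempty closed convex $X\subset C$,*

$$S(X,\theta)=\bigcap_{y\in X}\overline{\theta^-(y)\cap X},\tag{5}$$

*and the restriction of $\theta$ to $X\times X$ is transfer upper semicontinuous in its first variable. If assumption 3 also holds, then $S(C,\theta)$ is nonempty, convex and weakly compact.*

*Proof* The inclusion $\subset$ in (5) follows from pseudomonotonicity. The reverse inclusion is Lemma 3 applied on $X$, with the thick sets $A_x\cap X$.

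If $x\in X\setminus S(X,\theta)$, then (5) gives $y'\in X$ such that $\theta(y',z)>0$ for all $z\in X$ near $x$. Pseudomonotonicity yields $\theta(z,y')<0$ for these $z$.

Under assumption 3, the set $S(C,\theta)$ is nonempty by Theorem 1, closed and convex by (5), and contained in $K$. ∎

## 3 Applications to bilevel problems and to a penalty function method

The preceding results give the following existence theorem for (BEP). In $\mathbb R^n$, its only continuity hypothesis is upper hemicontinuity.

**Theorem 3** *Suppose that:*

1. *$\psi$ is pseudomonotone and satisfies assumptions 2–5 of Theorem 1 with $U=C$;*
2. *$\phi$ satisfies assumptions 1, 2, 4 and 5 of Theorem 1 with $U=C$.*

*Then* (BEP) *has a solution, which is unique if $\phi$ is strictly pseudomonotone.*

*Proof* By Proposition 3, $X=S(C,\psi)$ is nonempty, convex and weakly compact. Apply Theorem 1 to $\phi$ on $X$, with $K=X$. Two solutions $x,x'$ satisfy $\phi(x,x')\ge0$ and $\phi(x',x)\ge0$, so they coincide under strict pseudomonotonicity. ∎

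Formula (5) also supplies a continuous convex penalty for the lower level, although $\psi$ need not be continuous or convex. For compact $C$, define

$$g_\psi(x)=\sup_{y\in C}\operatorname{dist}\big(x,\psi^-(y)\big).$$

For $\epsilon>0$, consider the problem

$$\text{find }x\in C\text{ such that } g_\psi(y)-g_\psi(x)+\epsilon\,\phi(x,y)\ge0\quad\forall y\in C.\qquad(\mathrm P_\epsilon)$$

**Theorem 4** *Let $C\subset\mathbb R^n$ be compact, and let $(\epsilon_k)_k$ be positive numbers tending to $0$. Suppose that:*

1. *$\psi$ is pseudomonotone, upper hemicontinuous in its first variable on $C$, and explicitly quasiconvex in its second variable;*
2. *$\phi$ is upper semicontinuous in its first variable and convex in its second variable.*

*Then each $(\mathrm P_{\epsilon_k})$ is solvable, and every cluster point of a sequence $(x_k)_k$ of corresponding solutions solves* (BEP). *If $\phi$ is strictly pseudomonotone, then $(x_k)_k$ converges to the unique solution of* (BEP).

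*Proof* Each $\psi^-(y)$ is convex and contains $y$. Hence $g_\psi$ is finite, nonnegative, convex and $1$-Lipschitz. By Proposition 3, its zero set is the nonempty set $S(C,\psi)$.

The bifunction in $(\mathrm P_{\epsilon_k})$ is upper semicontinuous in $x$, convex in $y$ and zero on the diagonal. Since $C$ is compact and convex, Ky Fan's minimax inequality [11] gives a solution. Any solution $x_k$ satisfies

$$0\le g_\psi(x_k)\le\epsilon_k\,\phi(x_k,z)\qquad\forall z\in S(C,\psi).$$

Since $\phi(\cdot,z)$ is bounded above on $C$, we get $g_\psi(x_k)\to0$. Every cluster point $x^*$ therefore lies in $S(C,\psi)$. The same inequality and upper semicontinuity give $\phi(x^*,z)\ge0$ for all $z\in S(C,\psi)$. The last statement follows from uniqueness and compactness. ∎

The usual penalized bifunction is $\psi+\epsilon\phi$. In [1], the convergence theorem for this penalization is compared with the viscosity principle of [6], where $\psi$ is monotone and only upper hemicontinuous, and the role of hemicontinuity is proposed for investigation. The next example shows that, for pseudomonotone $\psi$, upper hemicontinuity cannot replace upper semicontinuity in the solvability part of [1, Theorem 3].

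*Example 3* Let $C$ be the closed disc of radius $3$ about the origin of $\mathbb R^2$. Put $a=(0,2)$ and $Jx=(-x_2,x_1)$. With $\mu$ as in (3), define

$$\phi(x,y)=\langle x-a,y-x\rangle,\qquad\psi(x,y)=\mu(x)\langle Jx,y-x\rangle.$$

The bifunction $\phi$ is continuous and strongly monotone. The bifunction $\psi$ is pseudomonotone, affine in $y$, and continuous along every line in $x$. Moreover, $S(C,\psi)=\{0\}$. Theorem 4 applies, so the solutions of $(\mathrm P_\epsilon)$ tend to $0$ as $\epsilon\to 0$.

Now let $x\in S(C,\psi+\epsilon\phi)$ with $\epsilon>0$. Testing with $y=0$ gives $\|x\|^2\le2x_2$. Thus $x$ is interior to $C$, and

$$\mu(x)Jx+\epsilon(x-a)=0.$$

This excludes $x=0$. Taking the scalar product with $x$ gives $\|x\|^2=2x_2$, and hence $\|x-a\|\le2$. Taking norms, we obtain

$$2\epsilon\ge\epsilon\|x-a\|=\mu(x)\|x\|=\|x\|+2>2.$$

Consequently, $\mathrm{EP}(C,\psi+\epsilon\phi)$ has no solution for any $0<\epsilon\le1$.

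To conclude, under the other hypotheses of Theorem 1, the $F_\sigma$ and $G_\delta$ sets on which lower semicontinuity suffices are determined by the infinite-dimensional compact convex subsets of $C$. For arbitrary sets, we have obtained a sufficient condition (thickness) and a necessary one (from Proposition 2), but not a characterization. In particular, we do not know whether Theorem 2 holds for all Borel sets.
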